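# Singularly perturbed stochastic control with vanishing noise: optimal switching limits for multistable fast dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study control problems with quadratic control cost for nonlinear, fully coupled slow-fast diffusions when the time scale ratio $\epsilon$ and the noise intensity $\delta$ vanish together. Kebiri, Neureither and Hartmann asked how the limit depends on the order in which this happens. We show that the answer is governed by $\lambda=\lim\delta\log(1/\epsilon)$ and $\kappa=\lim\delta/\epsilon$, and that the reduced model is an optimal switching problem. The number $\lambda$ selects the fast equilibria that can be occupied and fixes the switching costs through a spanning forest formula, while $\kappa$ prices the unstable equilibria. We assume that the fast noise is nondegenerate and independent of the slow noise, and that the fast flow is dissipative with finitely many Freidlin–Wentzell classes. The classes that survive on the time scale $e^{\lambda/\delta}$ must be hyperbolic equilibria, no two of which are tied. Reversibility is not needed, and the slow noise may be degenerate. Under these assumptions the value function converges locally uniformly if $\lambda\in\{0,\infty\}$, and for each initial state it converges for all but countably many other $\lambda$. In the same cases the uncontrolled system satisfies a large deviation principle. Examples show that neither the exceptional values nor the exclusion of ties can be removed.

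## 1. Introduction

Control problems in molecular dynamics and related fields often contain two small parameters: the ratio of the fast to the slow time scale, and the temperature. Model reduction aims to eliminate the fast variables before the control problem is solved. At fixed temperature this is well understood when the fast process is ergodic [1, 4, 14]. At low temperature, however, the fast process may be metastable, and its equilibration time may exceed the control horizon.

Kebiri, Neureither and Hartmann [16] study the reduction of bilinear systems at fixed noise. In their outlook they ask how the limit equation depends on the order in which the noise and the time scale parameter are sent to zero. Their fast drift is linear and stable. We take up the question for nonlinear systems with the same linear-quadratic dependence on the control, where the fast flow can have several equilibria.

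Under Condition M of Section 3.1, which requires finitely many classes and hyperbolic, untied surviving states, we obtain the following reduced models. Here $\epsilon$ is the time scale ratio and $\delta$ the noise intensity.

| Regime | Fast states that can be occupied | Cost of a switch |
|---|---|---|
| $\delta\ll\epsilon$ | all equilibria | quasipotential |
| $\delta/\epsilon\to\kappa\in(0,\infty)$ | all equilibria, unstable ones at a running cost | quasipotential |
| $\epsilon\ll\delta\ll1/\log(1/\epsilon)$ | stable equilibria | quasipotential |
| $\delta\log(1/\epsilon)\to\lambda\in(0,\infty)$ | roots of minimal spanning forests | formula (2.3) |
| $\delta\log(1/\epsilon)\to\infty$ | the most stable equilibrium | no switching |

In the fourth row, countably many $\lambda$ are excluded for each initial state. The two iterated limits correspond to the first and last rows. The values in the other regimes need not lie between them.

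Several strands of earlier work are close to ours.

* In the large deviation theory of slow-fast diffusions [19, 21], the fast noise typically does not vanish on its own time scale. Budhiraja and Zoubouloglou [6] let it vanish, for a fast flow with a single equilibrium. Guatteri and Tessitore [13] exchange the singular limit with a vanishing regularising noise in the slow equation.
* Athreya, Borkar, Suresh Kumar and Sundaresan [3] describe the limit points of the uncontrolled slow process for gradient fast dynamics and large $\lambda$. Typical behaviour for finite $\lambda$ is the subject of work on noise-induced oscillations [10, 18].
* Herrmann, Imkeller and Peithmann [15] obtain exponential rates of the form "barrier minus $\lambda$" for two periodically forced wells, without feedback on a slow variable.
* Arapostathis, Biswas and Borkar [2] found the cost of holding an unstable equilibrium, and the associated three regimes, in an ergodic control problem without slow variables. The same quantity appears in expansions of the Donsker–Varadhan functional; see Kim and Seo [17] and the references there. In these stationary problems a single switch has no cost.

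To our knowledge, neither the limit of the control problem nor the pathwise large deviations were known for fully coupled multistable systems on exponential time scales. The main difficulty is that the fast process runs for a time $e^{\lambda/\delta}$ while its coefficients are moved by the slow process, so that freezing the slow variable by a change of measure is far too expensive. We prove instead a resolvent estimate that is uniform over all small adapted perturbations of the coefficients and over all time scales. It needs no structural stability, so for $\lambda>0$ shallow wells may appear and disappear as the slow variable moves.

### 1.1. Set-up and problem statement

We minimise

$$
J(u,v;t,x,y)=\mathbb E\Big[\int_t^T\Big(\ell(s,X_s,Y_s)+\tfrac12|u_s|^2+\tfrac12|v_s|^2\Big)ds+\Phi(X_T)\Big]\tag{1.1}
$$

over square integrable, progressively measurable controls, subject to

$$
\begin{aligned}
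dX_s&=f(X_s,Y_s)\,ds+\sigma(X_s,Y_s)\big(u_s\,ds+\sqrt\delta\,dB_s\big), &X_t&=x\in\mathbb R^{n_s},\\
dY_s&=\epsilon^{-1}g(X_s,Y_s)\,ds+\epsilon^{-1/2}\rho(X_s,Y_s)\big(v_s\,ds+\sqrt\delta\,dW_s\big), &Y_t&=y\in\mathbb R^{n_f}.
\end{aligned}\tag{1.2}
$$

Here $B$ and $W$ are independent Brownian motions. The problem is to find the limits of the value function $V^{\epsilon,\delta}=\inf J$ as $(\epsilon,\delta)\to0$.

The fast drift, noise and control are scaled as in [16]. Unlike [16], we use a fixed horizon and independent noises, and there is no drift coupling of order $\epsilon^{-1/2}$. No result of [16] is used.

### 1.2. Outline

Section 2 introduces the standing assumptions and the spanning forest costs. Section 3 contains the reduced problem and the main result. Section 4 treats the double well, and Section 5 lists open questions. The proofs are given in the Appendix.

## 2. Singularly perturbed control systems with small noise

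Throughout, $f,\sigma,\rho$ are bounded and Lipschitz, $\rho\rho^\top$ is uniformly positive definite, and $\ell,\Phi$ are bounded and continuous. The fast drift $g$ is Lipschitz, of class $C^2$, and satisfies

$$
g(x,y)\cdot y\le C_0-c_0|y|^2\qquad(c_0>0).\tag{2.1}
$$

The matrix $\sigma$ may be degenerate or zero.

A sequence $(\epsilon_n,\delta_n)\to0$ is *in the regime* $(\lambda,\kappa)\in[0,\infty]^2$ if

$$
\lambda_n:=\delta_n\log(1/\epsilon_n)\to\lambda,\qquad\delta_n/\epsilon_n\to\kappa .
$$

Every sequence has a subsequence in some regime, and $\lambda>0$ forces $\kappa=\infty$. We write $V_n=V^{\epsilon_n,\delta_n}$ and usually drop the index from $\epsilon$ and $\delta$.

### 2.1. From stochastic control to large deviations

Let $\mathcal E$ be the space of pairs $\zeta=(\bar X,\mu)$, where $\bar X\in C([t,T];\mathbb R^{n_s})$ and $\mu(ds,dy)=\mu_s(dy)\,ds$ with probability measures $\mu_s$ on $\mathbb R^{n_f}$. We use uniform convergence for $\bar X$ and weak convergence for $\mu$. A solution of (1.2) defines the random element $Z=(X,\delta_{Y_s}(dy)ds)$ of $\mathcal E$, where $\delta_{Y_s}$ is a Dirac mass. The functional

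$$
\mathcal C(\zeta)=\int\ell(s,\bar X_s,y)\,\mu(ds,dy)+\Phi(\bar X_T)
$$

is bounded and continuous. The variational formula of Boué and Dupuis [5] gives

$$
V^{\epsilon,\delta}(t,x,y)=-\delta\log\mathbb E\,e^{-\mathcal C(Z)/\delta},\tag{2.2}
$$

where $Z$ is the uncontrolled process.

### 2.2. Quasipotential and spanning forests

Fix $x$. The *action* of a path $\varphi$ is the infimum of $\frac12\int|v|^2$ over all $v$ with $\dot\varphi=g(x,\varphi)+\rho(x,\varphi)v$. The quasipotential $Q_x(y,y')$ is the infimum of the actions of paths of any duration from $y$ to $y'$. It is locally Lipschitz in $(y,y')$ and satisfies the triangle inequality. For sets in place of points we take infima.

Following [12, Ch. 6], two points are equivalent if $Q_x$ vanishes between them in both directions. A *class* is an equivalence class that contains an $\omega$-limit set of $\dot y=g(x,y)$. Classes are compact, and every $\omega$-limit set lies in one. Suppose there are finitely many, $K_1,\dots,K_N$, and put $Q_{ij}=Q_x(K_i,K_j)$. The number $N$ may depend on $x$.

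A *forest* $\mathsf F$ is a directed graph on $\{1,\dots,N\}$ without cycles in which at most one edge leaves each vertex. Vertices with no outgoing edge are *roots*. We write $i\rightsquigarrow j$ if $j$ is the root reached from $i$, which is $i$ itself when $i$ is a root. For $0\le\lambda<\infty$ set

$$
c_\lambda(\mathsf F)=\sum_{(i\to j)\in\mathsf F}Q_{ij}+\lambda\cdot\#\{\text{roots of }\mathsf F\},\qquad
R^\lambda_{ij}=\min_{\mathsf F:\,i\rightsquigarrow j}c_\lambda(\mathsf F)-\min_{\mathsf F}c_\lambda(\mathsf F).\tag{2.3}
$$

Then $R^\lambda_{ij}$ is continuous in $\lambda$, and $R^0_{ij}=Q_{ij}$. For large $\lambda$ only forests with one root compete, so $R^\lambda_{ij}$ is eventually constant. This defines $R^\infty_{ij}$, which does not depend on $i$. For any $y$ and for $a\in K_j$ put

$$
R^\lambda_x(y,a)=R_x^\lambda(y,K_j)=\min_i\big[Q_x(y,K_i)+R^\lambda_{ij}\big].
$$

By Lemma A.1(a), this equals $R^\lambda_{ij}$ when $y\in K_i$.

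We say that

* $K_j$ is *$\lambda$-stable* if $R^\lambda_{jj}=0$, that is, $j$ is a root of some minimal forest;
* $K_j$ is *strictly $\lambda$-stable* if $R^\lambda_{jl}>0$ for all $l\ne j$, that is, $j$ is a root of every minimal forest;
* two distinct classes are *tied* at $\lambda$ if $R^\lambda_{ij}=R^\lambda_{ji}=0$.

The union of the $\lambda$-stable classes is denoted by $\mathcal A^\lambda(x)$. For an equilibrium $a$ of $g(x,\cdot)$, let $\Lambda(x,a)$ be the sum of the positive real parts of the eigenvalues of $D_yg(x,a)$, counted with multiplicity.

## 3. Model reduction

Fix a regime and initial data $(t,x,y)$ with $t<T$, and suppose that the sets $\mathcal A^\lambda(\cdot)$ consist of equilibria. Let $\bar X$ be continuous with $\bar X_t=x$. An *itinerary* along $\bar X$ is a function $\bar Y$ with finitely many discontinuities whose one-sided limits exist and satisfy $\bar Y_{s\pm}\in\mathcal A^\lambda(\bar X_s)$ for all $s$. Its cost is

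$$
S_f=R^\lambda_x(y,\bar Y_{t+})+\sum_{t<s<T}R^\lambda_{\bar X_s}(\bar Y_{s-},\bar Y_{s+})+\kappa\int_t^T\Lambda(\bar X_s,\bar Y_s)\,ds,\tag{3.1}
$$

with $\infty\cdot0=0$. If $\lambda>0$, Lemma A.1(b) shows that $\lambda$-stable equilibria have no unstable manifold, so the last term vanishes. The total action is

$$
S=S_f+\inf\Big\{\tfrac12\int_t^T|u_s|^2ds:\ \dot{\bar X}=f(\bar X,\bar Y)+\sigma(\bar X,\bar Y)u\Big\}.\tag{3.2}
$$

We identify $\bar Y$ with $\delta_{\bar Y_s}(dy)ds$ and set $S_f=S=\infty$ at all other points of $\mathcal E$.

For $\lambda>0$, an itinerary is *strict* if all the $\bar Y_{s\pm}$ are strictly $\lambda$-stable. For $\lambda=0$, every itinerary counts as strict. Let $S^\circ$ equal $S$ on strict itineraries and $\infty$ elsewhere. The reduced values are

$$
\bar V_{\lambda,\kappa}(t,x,y)=\inf_{\mathcal E}(\mathcal C+S),\qquad
\bar V^\circ_{\lambda,\kappa}(t,x,y)=\inf_{\mathcal E}(\mathcal C+S^\circ).
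$$

Both are set equal to $\Phi(x)$ at $t=T$.

#### Interpretation as an optimal switching problem

The reduced problem is an optimal switching problem in the sense of [7], with a state constraint for each mode. Write $\bar V_a(t,x)=\bar V_{\lambda,\kappa}(t,x,a(x))$ for a branch $a(x)$ of equilibria. Inside the region where the branch is $\lambda$-stable, the formal dynamic programming equation is

$$
\min\Big\{\partial_t\bar V_a+f\cdot\nabla\bar V_a-\tfrac12|\sigma^\top\nabla\bar V_a|^2+\ell+\kappa\Lambda,\ \ \min_{b\in\mathcal A^\lambda(x),\,b\ne a}\big[R^\lambda_x(a,b)+\bar V_b\big]-\bar V_a\Big\}=0 .
$$

Our statements and proofs use only the variational definition.

### 3.1. Convergence of the control value

We say that **Condition M($\lambda$)** holds if, for every $x$:

1. there are finitely many classes;
2. every $\lambda$-stable class is a single hyperbolic equilibrium;
3. no two classes are tied at $\lambda$.

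At $\lambda=0$ all classes are $0$-stable and there are no ties, so M(0) asks that the classes be finitely many hyperbolic equilibria. For $\lambda>0$ the classes that are not $\lambda$-stable are unrestricted. Tied classes have equal Freidlin–Wentzell potentials $R^\infty_{jj}$, by Lemma A.1(a). In particular, if $g=-\nabla_yU$ and $\rho=\sqrt2\,I$, only local minima of $U(x,\cdot)$ of equal height can be tied.

**Theorem 3.1.** *Let $(\epsilon_n,\delta_n)\to0$ in the regime $(\lambda,\kappa)$, and let Condition M($\lambda$) hold.*

*(a) If $(t_n,x_n,y_n)\to(t,x,y)$, then*

$$
\bar V_{\lambda,\kappa}(t,x,y)\le\liminf_nV_n(t_n,x_n,y_n)\le\limsup_nV_n(t_n,x_n,y_n)\le\bar V^\circ_{\lambda,\kappa}(t,x,y).
$$

*(b) Suppose that $\lambda=0$, or that for every $x$ all $\lambda$-stable classes are strictly $\lambda$-stable. Then $V_n\to\bar V_{\lambda,\kappa}$ uniformly on compact sets. The second alternative holds if $\lambda=\infty$. If $g$ and $\rho$ do not depend on $x$, it holds for all but at most $N$ of the $\lambda>0$ that satisfy M($\lambda$).*

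*(c) For each $(t,x,y)$ there is a countable set $\mathcal N\subset(0,\infty)$, independent of $\ell$, $\Phi$ and the sequence, such that the two bounds in (a) coincide whenever $\lambda\notin\mathcal N$.*

**Corollary 3.2.** *Let M($\lambda$) hold and $t<T$. In case (b), and for $\lambda\notin\mathcal N$ in case (c), the uncontrolled process $Z$ satisfies the large deviation principle on $\mathcal E$ with speed $1/\delta$ and good rate function $S$.*

**Corollary 3.3.** *Let M(0) hold. The unrestricted limit of $V^{\epsilon,\delta}$ as $(\epsilon,\delta)\to0$ exists for all costs and all initial data if and only if $g(x,\cdot)$ has exactly one equilibrium for every $x$.*

The proofs are completed in Appendix A.5.

### 3.2. Formal derivation of the limit problem

By (2.2), forcing an event of probability $p$ costs $-\delta\log p$. Suppose that the fast process leaves some state at rate $\nu$ in its own time. It stays there for one unit of slow time with probability $e^{-\nu/\epsilon}$, so holding it there costs $\delta\nu/\epsilon$ per unit time.

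At a saddle $\nu\approx\Lambda$, which gives the running cost $\kappa\Lambda$. In a well of depth $H$ we have $\nu\approx e^{-H/\delta}$. The holding cost then tends to $0$ if $H>\lambda$ and to $\infty$ if $H<\lambda$, which produces the state constraint. If $H>\lambda$, the well is left within the horizon with probability about $e^{-(H-\lambda)/\delta}$, so leaving costs $H-\lambda$. The controller saves $\lambda$ by waiting for a favourable fluctuation. Formula (2.3) extends this count to transitions through any number of intermediate states.

## 4. The double well

### 4.1. Switching costs

Let $n_f=1$, $\rho=\sqrt2$ and $g=-\partial_yU$. Suppose that the critical points of $U(x,\cdot)$ are two minima $a,b$ and a maximum $c$, all nondegenerate. Put $H_a=U(c)-U(a)$ and $H_b=U(c)-U(b)$. Edges leaving $a$, $b$ and $c$ cost $H_a$, $H_b$ and $0$ respectively. With $h=\min\{\lambda,H_a,H_b\}$, formula (2.3) gives

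$$
R^\lambda(a,b)=H_a-h,\qquad R^\lambda(b,a)=H_b-h .
$$

The well $a$ is $\lambda$-stable exactly when $H_a\ge\min\{\lambda,H_b\}$. The wells are tied exactly when $H_a=H_b\le\lambda$.

For a fully coupled example, take $g=y-y^3+\tanh x$, with $y-y^3$ continued outside $[-2,2]$ as a smooth, decreasing, eventually linear function. Condition M($\lambda$) holds for $0<\lambda<1/4$, although the fast flow has fold bifurcations. A well can be occupied while its depth is at least $\lambda$, and leaving it costs its depth minus $\lambda$.

### 4.2. Dependence on the regime

Now let $U$ be independent of $x$, with $H_a<H_b<T$. Take $\Phi=0$ and $\ell=\ell(y)\ge0$ with $\ell(a)=1$ and $\ell(b)=2$. Start from $y=b$ at $t=0$. Theorem 3.1 gives

$$
\lim_nV_n=\begin{cases}
H_b+T\min\{1,\ \ell(c)+\kappa|U''(c)|\},&\lambda=0,\\
H_b-\lambda+T,&0<\lambda<H_a,\\
2T,&H_a<\lambda\le\infty .
\end{cases}
$$

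### 4.3. Discussion

If $\ell(c)\ge1$, the values in the two extreme regimes are $H_b+T$ and $2T$. Every $\lambda\in(0,H_a)$ gives a value below both.

The value jumps at $\lambda=H_a$. By a diagonal argument, both one-sided limits are attained along sequences in that regime. Hence the exceptional set in Theorem 3.1(c) cannot be removed.

Ties must be excluded too. Let $H_a=H_b$ and send $\epsilon\to0$ first. By the ergodic theorem and (2.2), the value tends to $T$ times the Gibbs average of $\ell$. As $\delta\to0$, Laplace's method gives the two wells weights proportional to $U''(a)^{-1/2}$ and $U''(b)^{-1/2}$. The limit lies strictly between $T$ and $2T$, whereas $\bar V_{\infty,\infty}=T$. At a tie, the limit is therefore not determined by the numbers $Q_{ij}$.

## 5. Conclusions and outlook

Under Condition M, and apart from the exceptional values of $\lambda$, the joint limit of small noise and time scale separation is an explicit optimal switching problem indexed by $(\lambda,\kappa)$. Its data depend only on the frozen fast system, so they can be computed before the control problem is solved.

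Three questions remain open. The first concerns ties, which in fully coupled systems can occur on hypersurfaces of the slow space once $\lambda$ is large enough. The second is the regime $\lambda=0$ in the presence of folds or periodic orbits. The third is the rate of convergence.

## Appendix A. Proofs and technical lemmas

We write $B(a,r)$ and $\bar B(a,r)$ for open and closed balls. The constant $C$ may change from line to line.

### A.1. Spanning forest lemma

Let $p_{ij}\ge0$ for $i\ne j$, and let $d_i>0$. Let $\mathsf M$ have off-diagonal entries $-p_{ij}$ and diagonal entries $d_i+\sum_{j\ne i}p_{ij}$. The matrix-forest theorem ([8]; see also [12, Ch. 6, §3]) states that

$$
(\mathsf M^{-1})_{ij}\,d_j=\frac{\sum_{\mathsf F:\,i\rightsquigarrow j}w(\mathsf F)}{\sum_{\mathsf F}w(\mathsf F)},\qquad
w(\mathsf F)=\prod_{(l\to l')\in\mathsf F}p_{ll'}\prod_{l\text{ root}}d_l.\tag{A.1}
$$

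**Lemma A.1.** *Fix $x$ with finitely many classes, and write $R=R^\lambda$.*

*(a) We have $R_{jj}\le R_{ij}$ and $R_{ik}\le\min\{R_{ij},Q_{ij}\}+R_{jk}$. If $K_i$ and $K_j$ are tied, then $R^\infty_{ii}=R^\infty_{jj}$.*

*(b) If $\lambda>0$ and $K_j$ is $\lambda$-stable, then $Q_x(K_j,y)>0$ for all $y\notin K_j$.*

*(c) Let $0<\lambda'<\lambda<\infty$. A $\lambda$-stable class that is not tied at $\lambda$ is strictly $\lambda'$-stable.*

*Proof.* It suffices to treat finite $\lambda$. Consider the Markov chain with jump rates $e^{-Q_{ij}/\delta}$. Let $G^q_{ij}$ be the probability that, started at $i$, it is at $j$ at an independent exponential time of rate $q=e^{-\lambda/\delta}$. By (A.1), $-\delta\log G^q_{ij}\to R_{ij}$ as $\delta\to0$.

(a) The first inequality is immediate from (2.3). The chain gets from $i$ to $j$ before the exponential time with probability at least $\max\{G^q_{ij},e^{-Q_{ij}/\delta}/N\}$. The strong Markov property gives the second inequality. The invariant law $\pi$ satisfies $\pi_j\ge\pi_iG^q_{ij}$, and letting $q\to0$ in (A.1) shows that $-\delta\log\pi_j\to R^\infty_{jj}$. This gives the last claim.

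(b) Suppose that $Q_x(K_j,y)=0$ with $y\notin K_j$. The orbit of $y$ leads to a class $l\ne j$ with $Q_{jl}=0$. The relation $Q_{ll'}=0$ is a partial order on the classes, so we may choose $l$ such that also $Q_{ll'}>0$ for all $l'\ne l$. Take a minimal forest in which $j$ is a root. Delete the edge leaving $l$, if there is one, and add the edge $j\to l$. The result is a forest whose cost is lower by $\lambda$ or by some $Q_{ll'}$. This contradicts minimality.

(c) Let $R^\lambda_{jj}=0$, and suppose that $R^{\lambda'}_{jl}=0$ for some $l\ne j$. With $q'=e^{-\lambda'/\delta}$, the resolvent identity reads

$$
G^q=\tfrac q{q'}G^{q'}+\big(1-\tfrac q{q'}\big)G^qG^{q'},\qquad G^qG^{q'}=G^{q'}G^q .
$$

Hence $R^\lambda_{jl}\le R^\lambda_{jj}+R^{\lambda'}_{jl}=0$. Since $G^q_{ij}\le G^q_{jj}$ for all $i$, the identity also gives

$$
G^q_{jj}\le q/q'+G^q_{jj}-G^{q'}_{jl}\,(G^q_{jj}-G^q_{lj}).
$$

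So $G^q_{jj}-G^q_{lj}\le q/(q'G^{q'}_{jl})$ is exponentially small, while $G^q_{jj}$ is not. Thus $R^\lambda_{lj}=0$, and $K_j$ is tied with $K_l$. ∎

For a compact set $F$ define

$$
\widehat R^\lambda(y,F)=\min\Big\{\lambda+Q_x(y,F),\ \min_j\big[R_x^\lambda(y,K_j)+Q_x(K_j,F)\big]\Big\}.
$$

Within a bounded set, $\widehat R^\lambda$ is uniformly continuous in $\lambda\in[0,\infty]$, and it changes by $O(r)$ when $y$ or $F$ is moved by $r$. We have $\widehat R^0=Q_x$. Lemma A.1(a) gives $\widehat R^\lambda(y,\{a\})=R^\lambda_x(y,a)$ for $a\in\mathcal A^\lambda(x)$.

### A.2. Resolvent lemma

Fix $x_0$ with finitely many classes. In this subsection $Q$, $R$ and $\widehat R$ refer to $x_0$. An *$\eta$-perturbation* is a solution, on any filtered space, of

$$
d\xi_s=g(\chi_s,\xi_s)\,ds+\sqrt\delta\,\rho(\chi_s,\xi_s)\,dW_s,
$$

where $\chi$ is progressively measurable and $|\chi_s-x_0|\le\eta$. This family is stable under restarting at a stopping time. Estimates that are uniform over it therefore also hold conditionally.

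Up to the exit of $X$ from $\bar B(x_0,\eta)$, the uncontrolled fast process, run in fast time, agrees with an $\eta$-perturbation. To see this, let $\chi$ be the projection of $X$ onto that ball.

**Lemma A.2.** *Given a ball $\mathcal B$ and $L,M,\theta,\gamma>0$, there is $\eta>0$ such that, for small $\delta$ and all $\eta$-perturbations started at $y\in\mathcal B$, the following hold on $[0,L]$.*

*(a) If $\varphi$ starts at $y$ and has action $c\le M$, then $\mathbb P(\|\xi-\varphi\|_\infty<\theta)\ge e^{-(c+\gamma)/\delta}$.*

*(b) For $0\le c\le M$, outside an event of probability at most $e^{-(c-\gamma)/\delta}$, the process $\xi$ is within $\theta$ of a path from $y$ of action at most $c$.*

*Proof.* For the process $\xi^0$ with $\chi\equiv x_0$, these are the uniform Freidlin–Wentzell bounds [12, Ch. 5, §3]. The drift may be truncated there, because paths of bounded action stay bounded.

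Drive $\xi$ and $\xi^0$ by the same noise. The drift of $\xi-\xi^0$, and its diffusion coefficient divided by $\sqrt\delta$, are bounded by $C(\eta^2+|\xi-\xi^0|^2)^{1/2}$. By [9, Lemma 5.6.18],

$$
\delta\log\mathbb P\big(\|\xi-\xi^0\|_\infty\ge\theta/2\big)\le C_L+\log\frac{\eta^2}{\eta^2+\theta^2/4}.
$$

For small $\eta$ the right side is below $-M-\gamma-1$, so both bounds transfer to $\xi$. ∎

The next lemma is the key estimate. Its proof combines the embedded chain of [12] with a device from Markov decision theory, which represents a history-dependent process by a Markov kernel with the same discounted occupation measure [20, §6.9]. The stability of exit estimates under small changes of the coefficients is also used in [11]. We write $\tau_F$ for the hitting time of $F$.

**Lemma A.3.** *Given a ball $\mathcal B$ and $\gamma,r_0>0$, there are $\eta,\delta_0>0$ with the following property. Let $\delta<\delta_0$, $\lambda\in[0,\infty)$ and $q=e^{-\lambda/\delta}$. Every $\eta$-perturbation started at $y\in\mathcal B$ satisfies, for all compact $F\subset\mathcal B$,*

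$$
q\,\mathbb E\int_0^\infty e^{-qs}1_F(\xi_s)\,ds\le e^{-(\widehat R^\lambda(y,F)-\gamma)/\delta},\tag{A.2}
$$

$$
q\,\mathbb E\,e^{-q\tau_F}\le e^{-(\widehat R^\lambda(y,F)-\gamma)/\delta}.\tag{A.3}
$$

*If $U$ is the closed $r_0$-neighbourhood of $K_j$, then*

$$
\mathbb E\,e^{-q\tau_U}\ge e^{-(R^\lambda(y,K_j)+\gamma)/\delta}.\tag{A.4}
$$

*Proof.* Let $\gamma'\in(0,1)$ be small. The symbols $\lesssim$ and $\approx$ allow factors $e^{C\gamma'/\delta}$, with $C$ depending only on $N$.

*Choice of constants.* Enlarge $\mathcal B$ so that it contains the unit neighbourhoods of the classes and so that $|\xi|^2$ has drift at most $-1$ outside it. Put $M=1+\sup_{\mathcal B\times\mathcal B}Q$. By (2.1), there is a ball $\mathcal B'$ that contains the unit neighbourhood of every path from $\mathcal B$ of action at most $M$. Choose $r<\min\{r_0,1\}$ so that the closed $r$-neighbourhoods $U_j$ of the classes are disjoint and $r\,\mathrm{Lip}(Q|_{\mathcal B'\times\mathcal B'})\le\gamma'$.

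There is $L\ge1$ such that each $y\in\mathcal B$ is joined to each $K_j$ by a path of duration exactly $L$ and action at most $Q(y,K_j)+\gamma'$. Indeed, move to the nearest point of a fine finite net, steer from there to an $\omega$-limit set in $K_j$, and then follow the flow.

There is also $L'$ such that every path in $\mathcal B'$ that avoids the $r/2$-neighbourhoods of the classes for a time $L'$ has action greater than $M$. Otherwise there would be arbitrarily long such paths with arbitrarily small action. A limit of these would be an orbit whose $\omega$-limit set meets no class.

Choose $\eta$ by Lemma A.2 for the horizon $L+L'$, with $\theta=r/2$ and error $\gamma'$.

*One step.* Let $\tau=\inf\{s\ge L:\xi_s\in\bigcup_jU_j\}$. Let $\tau^*$ be the minimum of $L+L'$ and the exit time from $\mathcal B'$. Lemma A.2(b) gives $\mathbb P(\tau>\tau^*)\lesssim e^{-M/\delta}$. After $\tau^*$, the process returns to $\mathcal B$ in bounded mean time and starts a new attempt, which succeeds with probability at least $1/2$. Hence $\mathbb E[\tau;\tau>\tau^*]\le C\,\mathbb P(\tau>\tau^*)$ and $\mathbb E\tau\le C$. With Lemma A.2 we obtain

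$$
\mathbb P(\tau=L,\ \xi_\tau\in U_j)\gtrsim e^{-Q(y,K_j)/\delta},\qquad
\mathbb E[\tau;\ \tau_F\le\tau]\lesssim e^{-Q(y,F)/\delta}.\tag{A.5}
$$

*Iteration.* Repeating the step gives times $0=\tau_0<\tau_1<\cdots$. For $k\ge1$ define $I_k$ by $\xi_{\tau_k}\in U_{I_k}$. Put

$$
\nu_j=\mathbb E[e^{-q\tau_1};I_1=j],\qquad
m_j=\sum_{k\ge1}\mathbb E[e^{-q\tau_k};I_k=j],
$$

$$
p_{ij}=\frac1{m_i}\sum_{k\ge1}\mathbb E[e^{-q\tau_{k+1}};I_k=i,\ I_{k+1}=j],\qquad d_i=1-\sum_jp_{ij}.
$$

Applying (A.5) conditionally at each $\tau_k$, and using $q\le1$, gives $\nu_j\approx e^{-Q(y,K_j)/\delta}$ and $p_{ij}\approx e^{-Q_{ij}/\delta}$. The number $d_i$ is an average of conditional expectations of $1-e^{-q(\tau_{k+1}-\tau_k)}$, so $q/2\le d_i\le Cq$.

Although $(I_k)$ is not Markov, the identity $m=\nu+mp$ holds by construction. It says that $m=\nu\mathsf M^{-1}$, with $\mathsf M$ as in (A.1). Each forest has weight $w(\mathsf F)\approx e^{-c_\lambda(\mathsf F)/\delta}$. Therefore

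$$
q\,m_j\approx e^{-R^\lambda(y,K_j)/\delta}.\tag{A.6}
$$

Both $\mathbb E\int_0^\infty e^{-qs}1_F(\xi_s)ds$ and $\mathbb Ee^{-q\tau_F}$ are at most

$$
\sum_{k\ge0}\mathbb E\big[e^{-q\tau_k}(\tau_{k+1}-\tau_k);\ \xi\text{ meets }F\text{ in }[\tau_k,\tau_{k+1}]\big]
\lesssim e^{-Q(y,F)/\delta}+\sum_jm_je^{-Q(K_j,F)/\delta}.
$$

With (A.6), this proves (A.2) and (A.3). Finally, every step lasts at least one unit of time, so $m_j\le\mathbb Ee^{-q\tau_{U_j}}/(1-e^{-q})$. This proves (A.4). ∎

### A.3. Lower bound for the value function

For $\lambda=0$ we need quadratic test functions. They are perturbations of the stabilising Riccati solution used in [2].

**Lemma A.4.** *Let $a$ be a hyperbolic equilibrium of $g(x_0,\cdot)$, let $a(x)$ be its $C^2$ continuation, and put $z=y-a(x)$. For each $\theta>0$ there are symmetric matrices $P_-$ and $P_+$, with $P_+$ positive definite, a constant $c>0$ and a bounded open neighbourhood $\mathcal O$ of $(x_0,a)$ on which*

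$$
\pm\Big(P_\pm z\cdot g-\tfrac12|\rho^\top P_\pm z|^2\Big)\le-c|z|^2,\qquad
\Big|\tfrac12\operatorname{tr}(\rho\rho^\top P_\pm)-\Lambda(x_0,a)\Big|\le\theta .
$$

*Proof.* Let $A=D_yg$ and $\alpha=\rho\rho^\top$ at $(x_0,a)$, and put $\mathcal R(P)=PA+A^\top P-P\alpha P$. Use coordinates in which $A=\operatorname{diag}(A_s,A_u)$ splits into its stable and unstable parts. Let $\Sigma>0$ solve $A_u\Sigma+\Sigma A_u^\top=\alpha_{uu}$, and set $P_0=\operatorname{diag}(0,\Sigma^{-1})$. Then $\mathcal R(P_0)=0$ and $\operatorname{tr}(\alpha P_0)=2\Lambda$.

The matrix $A_c=A-\alpha P_0$ is block triangular with diagonal blocks $A_s$ and $-\Sigma A_u^\top\Sigma^{-1}$, so it is Hurwitz. Let $\Gamma>0$ solve $\Gamma A_c+A_c^\top\Gamma=-I$. For $P_\pm=P_0\pm\beta\Gamma$ we have $\mathcal R(P_\pm)=\mp\beta I-\beta^2\Gamma\alpha\Gamma$. Take $\beta>0$ small, and note that

$$
Pz\cdot g-\tfrac12|\rho^\top Pz|^2=\tfrac12z\cdot\mathcal R(P)z+o(|z|^2)\quad\text{as }(x,y)\to(x_0,a).\qquad∎
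$$

From now on we fix a sequence in the regime $(\lambda,\kappa)$ and assume M($\lambda$). Let $Z_n$ solve (1.2) from $(t,x_n,y_n)$, where $(x_n,y_n)\to(x,y)$. We take $v=0$ and allow any adapted $u$ with $|u_s|\le\bar u(s)$ for a fixed deterministic $\bar u\in L^2$.

The laws of $Z_n$ are exponentially tight at speed $1/\delta$. For $X$ this follows from the boundedness of the coefficients. For the fast component, (2.1) shows that

$$
\exp\Big(\frac\beta\delta\Big[|Y_s|^2+\frac1\epsilon\int_t^s(c_0|Y|^2-C)\Big]\Big)
$$

is a supermartingale for small $\beta>0$. So $\int_t^T|Y_s|^2ds$ exceeds a fixed constant only with probability $e^{-c/(\epsilon\delta)}$.

The dynamics is autonomous. After a time shift, the initial time enters (2.2) only through the cost, which is jointly continuous in that time and in $\zeta$. Exponential tightness therefore gives

$$
V_n(t_n,x_n,y_n)-V_n(t,x_n,y_n)\to0\quad\text{if }t_n\to t.\tag{A.7}
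$$

Define the local rate

$$
I(\zeta)=\sup_{G\ni\zeta\text{ open}}\Big(-\limsup_n\delta\log\mathbb P(Z_n\in G)\Big).
$$

**Lemma A.5.** *We have $I\ge S_f$ on $\mathcal E$.*

*Proof.* Fix $\zeta=(\bar X,\mu)$ with $I(\zeta)<\infty$. Clearly $\bar X_t=x$. Say that an interval $[s_1,s_2]$ *carries the cost* $c$ if there are a neighbourhood $G$ of $\zeta$ and events $E_n\in\mathcal F_{s_2}$ containing $\{Z_n\in G\}$ such that $\mathbb P(E_n\mid\mathcal F_{s_1})\le e^{-c/\delta}$ for large $n$. The costs carried by finitely many non-overlapping intervals add up to at most $I(\zeta)$.

*Step 1: every $(s,y')\in\operatorname{supp}\mu$ satisfies $y'\in\mathcal A^\lambda(\bar X_s)$.*

Let $\lambda>0$. Fix $s_0$, put $x_0=\bar X_{s_0}$, and let $F$ be a closed ball disjoint from $\mathcal A^\lambda(x_0)$. By Lemma A.1(a),(b), $\widehat R^\lambda(\cdot,F)$ is bounded below by a positive constant. Apply (A.2) with $q=\epsilon$, starting at the first visit to $F$. For small $\eta$, it shows that an $\eta$-perturbation with any starting point spends an expected slow time at most $e^{-c/\delta}$ in $F$ before $T$.

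Call this occupation time $\mathcal T$. The bound also holds conditionally at every time, so $\mathbb E\mathcal T^k\le k!\,e^{-kc/\delta}$ by Khasminskii's argument. Hence $\mathbb Ee^{M\mathcal T/\delta}\le2$ for every $M$ and large $n$. Let $J$ be a relatively open interval around $s_0$ on which $|\bar X-x_0|\le\eta/2$. If $\mu(J\times\operatorname{int}F)>h>0$, the same inequality holds on a neighbourhood of $\zeta$. This gives $I(\zeta)\ge Mh$ for all $M$, a contradiction.

Let $\lambda=0$. For $\psi\in C_c^2$ and an interval $J$, Itô's formula gives

$$
\int_Jg(X_s,Y_s)\cdot\nabla\psi(Y_s)\,ds=O(\epsilon+\delta)-\sqrt{\epsilon\delta}\int_J\nabla\psi\cdot\rho\,dW .
$$

This exceeds a given $h>0$ in modulus with probability at most $2e^{-ch^2/(\epsilon\delta)}$. So the integral of $g(\bar X_s,\cdot)\cdot\nabla\psi$ against $\mu$ over $J$ vanishes. It follows that $\mu_s$ is invariant for the flow of $g(\bar X_s,\cdot)$ for almost every $s$. By Poincaré recurrence, $\mu_s$ is carried by the classes. Under M(0) these are exactly the equilibria, and the set $\{(s,y'):g(\bar X_s,y')=0\}$ is closed. This proves the claim.

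*Step 2: the cost of a transition.*

Fix $x_0$, a point $a$, a point $b\in\mathcal A^\lambda(x_0)$ and $\gamma>0$. We claim that there are $\eta,r>0$ with the following property. Suppose that $|\bar X-x_0|<\eta$ on a closed interval $J$, and that $J$ contains open intervals $J'$ and $J''$, with $J'$ to the left of $J''$, such that

$$
\mu(J'\times B(a,r))>0,\qquad\mu(J''\times B(b,r))>0 .
$$

Then $J$ carries the cost $R^\lambda_{x_0}(a,b)-\gamma$.

Indeed, if $Z_n$ is close to $\zeta$, then $X$ stays in $\bar B(x_0,\eta)$ on $J$. Moreover, $Y$ visits $\bar B(a,r)$ and afterwards spends at least a fixed time $h>0$ in $\bar B(b,r)$. Restart at the first such visit. By Markov's inequality and (A.2) with $q=\epsilon$, the conditional probability is at most

$$
h^{-1}e^T\exp\big(-[R^\lambda_{x_0}(a,b)-Cr-\gamma/2-o(1)]/\delta\big).
$$

This proves the claim for small $r$. If $J$ starts at $t$ and $a=y$, the condition on $J'$ is not needed.

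*Step 3: $\mu$ is an itinerary.*

Fix $s_0$ and write $\mathcal A^\lambda(\bar X_{s_0})=\{a_1,\dots,a_k\}$. By Step 1 and (2.1), $\operatorname{supp}\mu$ is compact and consists of equilibria. By the implicit function theorem, near time $s_0$ it lies on the graphs of the continuations $s\mapsto a_i(\bar X_s)$.

Suppose that two of these graphs, $i$ and $j$, have positive mass over $(s_0,s_0+h)$ for every $h>0$. Since there is no tie, we may assume that $c=R^\lambda(a_i,a_j)>0$. The time marginal of $\mu$ has no atoms. We can therefore find arbitrarily many disjoint intervals near $s_0$, in each of which mass on graph $i$ precedes mass on graph $j$. By Step 2, each carries the cost $c/2$, which contradicts $I(\zeta)<\infty$.

So only one graph is charged immediately to the right of $s_0$. The same holds to the left. By compactness of $[t,T]$, we have $\mu=\delta_{\bar Y_s}ds$ with $\bar Y$ piecewise continuous. The closure of its graph lies in $\operatorname{supp}\mu$, so $\bar Y$ is an itinerary by Step 1.

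By Step 2, arbitrarily short intervals at $t$ and around the jumps carry the switching terms of (3.1), up to arbitrarily small errors. This proves the lemma unless $\lambda=0$ and $\kappa>0$.

*Step 4: unstable equilibria.*

Let $\lambda=0$, let $s_0$ be a continuity point of $\bar Y$, and put $(x_0,a)=(\bar X_{s_0},\bar Y_{s_0})$. Let $0<k<\kappa\Lambda(x_0,a)$. We claim that every interval $J$ in a small enough neighbourhood of $s_0$ carries any cost less than $k|J|$. Given this, we partition the complement of the intervals from Step 3 finely. A Riemann sum then yields the last term of (3.1), also when it is infinite.

Apply Lemma A.4 with $\theta$ so small that $(\delta/\epsilon)(\Lambda-\theta)\ge k$ for large $n$. Put $\phi=-\frac12z\cdot P_-z$. In $\mathcal O$, the drift of $e^{\phi/\delta}$ multiplied by $\delta e^{-\phi/\delta}$ is at most

$$
-\frac c\epsilon|z|^2-k+C|z|(1+\bar u)+C\delta\le-k+C\epsilon(1+\bar u^2)+C\delta.\tag{A.8}
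$$

Choose $r_1$ and $\eta$ with $\bar B(x_0,\eta)\times\bar B(a,r_1)\subset\mathcal O$. Since $\{a\}$ is a class,

$$
2c_1:=\min_{|y'-a|=r_1}\big[Q_{x_0}(a,y')+Q_{x_0}(y',a)\big]>0 .
$$

The sphere $|y'-a|=r_1$ is thus the union of the closed sets where $Q_{x_0}(a,\cdot)\ge c_1$ and where $Q_{x_0}(\cdot,a)\ge c_1$. Use (A.3) with $q=\epsilon=e^{-o(1)/\delta}$ for reaching the first set, and for returning from the second. For small $r_2$ and $\eta$, a trip from $\bar B(a,r_2)$ to the sphere and back, while $|X-x_0|\le\eta$, then has conditional probability at most $e^{-c_1/(2\delta)}$.

Decrease $\eta$ so that $|a(\cdot)-a|\le r_2/2$ on $\bar B(x_0,\eta)$. Take $J$ so close to $s_0$ that $|\bar X-x_0|<\eta$ on $J$ and $k|J|<c_1/2$. Let $\beta<r_2/2$ be small. If $Z_n$ is close to $\zeta$, then $|z|\le\beta$ at some time in the initial part of $J$ of length $\beta$, and at some time in the final part of length $\beta$. Let $\tau'$ and $\tau''$ be the first such times.

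Between $\tau'$ and $\tau''$, either a trip as above occurs or the process stays in $\mathcal O$. By (A.8) and optional stopping, the second event has conditional probability at most

$$
\exp\big(-[k(|J|-2\beta)-C\beta^2-o(1)]/\delta\big).
$$

Adding the two probabilities and taking $\beta$ small proves the claim. ∎

**Lemma A.6.** *For the uncontrolled process, $I\ge S$. Consequently $\liminf_nV_n(t_n,x_n,y_n)\ge\bar V_{\lambda,\kappa}(t,x,y)$.*

*Proof.* For a step function $p:[t,T]\to\mathbb R^{n_s}$, the functional

$$
\Psi_p(\zeta)=\int_t^Tp\cdot d\bar X-\int\Big(p\cdot f+\tfrac12|\sigma^\top p|^2\Big)d\mu
$$

is continuous on $\mathcal E$. By Girsanov's theorem, $e^{\Psi_p(Z_n)/\delta}$ is a probability density. Under it, the process solves (1.2) with $v=0$ and the bounded control $u=\sigma^\top p$. Lemma A.5, applied under this measure, gives $I\ge\Psi_p+S_f$.

Let $I(\zeta)<\infty$ and put $s^*=\sup_p\Psi_p(\zeta)$. Scaling $p$ shows that

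$$
\Big|\int p\cdot\big(d\bar X-f(\bar X,\bar Y)\,ds\big)\Big|\le\sqrt{2s^*}\,\|\sigma(\bar X,\bar Y)^\top p\|_{L^2}.
$$

The Riesz theorem provides $u$ with $\dot{\bar X}=f+\sigma u$ and $\frac12\|u\|^2_{L^2}\le s^*$. Hence $I\ge S$.

For the last statement, take $t_n=t$ by (A.7). Use exponential tightness to restrict (2.2) to a compact set, and cover that set by finitely many small neighbourhoods. This gives $\liminf V_n\ge\inf(\mathcal C+I)$. ∎

### A.4. Upper bound for the value function

Let $V^*(t,x,y)$ be the upper limit of $V_n(t',x',y')$ as $n\to\infty$ and $(t',x',y')\to(t,x,y)$. The $V_n$ are uniformly bounded, and $V^*(T,x,y)=\Phi(x)$ by (A.7). For a stopping time $\tau\in[t,T]$, (2.2) and the strong Markov property give

$$
e^{-V_n(t,x,y)/\delta}=\mathbb E\exp\Big(-\frac1\delta\Big[\int_t^\tau\ell\,ds+V_n(\tau,X_\tau,Y_\tau)\Big]\Big).\tag{A.9}
$$

By Girsanov's theorem and Jensen's inequality, any controls of bounded energy satisfy

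$$
V_n(t,x,y)\le\mathbb E\Big[\int_t^\tau\big(\ell+\tfrac12|u|^2+\tfrac12|v|^2\big)ds+V_n(\tau,X_\tau,Y_\tau)\Big].\tag{A.10}
$$

**Lemma A.7.** *We have $V^*\le\bar V^\circ_{\lambda,\kappa}$.*

*Proof.* Take a path with $S^\circ<\infty$ and a control $u$ as in (3.2). It suffices to chain two inequalities. The first is

$$
V^*(t,x,y)\le R^\lambda_x(y,b)+V^*(t,x,b)\qquad(t<T,\ b\in\mathcal A^\lambda(x)).\tag{A.11}
$$

The second, for an interval $(s_1,s_2)$ on which $\bar Y$ is continuous, is

$$
V^*(s_1,\bar X_{s_1},\bar Y_{s_1+})\le\int_{s_1}^{s_2}\big(\ell+\tfrac12|u|^2+\kappa\Lambda\big)ds+V^*(s_2,\bar X_{s_2},\bar Y_{s_2-}).\tag{A.12}
$$

By (A.7), we may fix the initial time and let only the initial state vary with $n$.

*Switching.* Fix small $\gamma,r>0$, and consider an $\eta$-perturbation around $x$ started at $y_n\to y$, with $\eta$ small. We claim that for every $h>0$ and large $n$, it reaches $\bar B(b,r)$ within slow time $h$ with probability at least $e^{-(R^\lambda_x(y,b)+\gamma)/\delta}$.

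For $\lambda=0$ this follows from Lemma A.2(a), because $R^0_x=Q_x$. For $\lambda>0$, apply (A.4) with $q=\epsilon/\delta^2$. Then $-\delta\log q\to\lambda$, and

$$
\mathbb Ee^{-q\tau_U}\le\mathbb P(\tau_U\le h/\epsilon)+e^{-h/\delta^2}.
$$

This proves the claim.

The slow process leaves $\bar B(x,\eta)$ within time $h$ with probability at most $Ce^{-c\eta^2/(h\delta)}$ when $h$ is small. This is negligible for small enough $h$. Apply (A.9) at the hitting time of $\bar B(b,r)$, capped at $t+h$. Letting $h,\eta,r,\gamma$ tend to zero gives (A.11).

*Holding when $\kappa=\infty$.* Here $\bar Y$ is strictly $\lambda$-stable on the closed interval. For $\lambda>0$ this holds by definition. For $\lambda=0$, finite action and hyperbolicity force $\bar Y$ to consist of sinks, and $Q$ is positive from a hyperbolic sink to every other point.

Use the controls $u$ and $v=0$ on $[s_1,s_2]$. The laws of $Z_n$ are tight. By Lemma A.5, each point with $S_f>0$ has a neighbourhood whose probability tends to zero. So every limit law is carried by pairs $(X',Y')$ in which $Y'$ is an itinerary of zero cost. Passing to the limit in the slow equation gives $\dot X'=f(X',Y')+\sigma(X',Y')u$.

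As long as $(X',Y')$ agrees with $(\bar X,\bar Y)$, the itinerary $Y'$ cannot jump, even at $s_1$, because leaving a strictly stable state has positive cost. Both pairs then follow the same $C^2$ branch of equilibria for a short further time, and they continue to agree by uniqueness for the differential equation. Hence $Z_n\to(\bar X,\bar Y)$ in probability.

Apply (A.10) at the first time in $[s_2-h,s_2]$ at which $|Y-\bar Y_{s_2-}|\le r$, or at $s_2$ if there is none. Letting $n\to\infty$ and then $h,r\to0$ gives (A.12).

*Holding when $\kappa<\infty$.* Fix $\theta>0$. After subdividing, we may assume that the arc lies in one neighbourhood $\mathcal O$ from Lemma A.4, and that $\Lambda$ stays within $\theta$ of $\Lambda_0=\Lambda(x_0,a)$ along it. Use $u$ and the feedback $v=-\epsilon^{-1/2}\rho^\top P_+z$ until $\tau$, the minimum of $s_2$ and the exit time from $\mathcal O$. The drift $b_\phi$ of $\phi=\frac12z\cdot P_+z\ge0$ satisfies

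$$
b_\phi+\tfrac12|v|^2\le-\frac c{2\epsilon}|z|^2+\frac\delta\epsilon(\Lambda_0+\theta)+C\epsilon(1+|u|^2)+C\delta .
$$

The initial value of $\phi$ tends to zero, so

$$
\limsup_n\mathbb E\int_{s_1}^\tau\tfrac12|v|^2ds\le\kappa(\Lambda_0+\theta)(s_2-s_1).
$$

The drift of $\phi^2$ is at most

$$
\epsilon^{-1}\big(C\delta|z|^2-c'|z|^4\big)+C\epsilon(1+|u|^2)\le C\delta^2/\epsilon+C\epsilon(1+|u|^2),
$$

and the integral of the right side tends to zero. By the maximal inequality for supermartingales, $\sup_{s\le\tau}|z_s|\to0$ in probability. Gronwall's lemma then gives $\sup_{s\le\tau}|X_s-\bar X_s|\to0$ in probability, so $\mathbb P(\tau=s_2)\to1$. Now (A.10) yields (A.12) with an error of at most $2\kappa\theta(s_2-s_1)$. Sum over the subdivision and let $\theta\to0$. ∎

### A.5. Convergence of the value function

*Proof of Theorem 3.1.* Part (a) consists of Lemmas A.6 and A.7, with (A.7) for $t=T$.

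In case (b) we have $S=S^\circ$. Then (a) gives convergence along every convergent sequence of initial data, which implies uniform convergence on compact sets. For $\lambda=\infty$, two stable classes would be tied, so there is only one and it is strictly stable. If $g$ and $\rho$ do not depend on $x$, Lemma A.1(c) shows that each class is stable but not strictly stable for at most one $\lambda>0$ satisfying M($\lambda$).

For (c), let $\mathcal L$ be the set of $\lambda\in(0,\infty)$ that satisfy M($\lambda$). For $G$ in a countable base of $\mathcal E$, put $s_G(\lambda)=\inf_GS$ and $s^\circ_G(\lambda)=\inf_GS^\circ$. By Lemma A.1(c), an itinerary for $\lambda\in\mathcal L$ is a strict itinerary for every $\lambda'\in(0,\lambda)$. It has finitely many jumps, so its action at $\lambda'$ tends to its action at $\lambda$ as $\lambda'\uparrow\lambda$.

Fix $G$ and a rational number $c$. Suppose that $\lambda\in\mathcal L$ satisfies $s_G(\lambda)<c<s^\circ_G(\lambda)$. Then $s^\circ_G<c$ on $\mathcal L\cap(\lambda-h,\lambda)$ for some $h>0$. The intervals $(\lambda-h,\lambda)$ belonging to different such $\lambda$ are disjoint, so there are only countably many such $\lambda$. Let $\mathcal N$ be the union of these countable sets over $G$ and $c$.

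For $\lambda\in\mathcal L\setminus\mathcal N$, the functions $S$ and $S^\circ$ have the same infimum on every open set. Since $\mathcal C$ is continuous, $\bar V=\bar V^\circ$. The values $\lambda=0$ and $\lambda=\infty$ are covered by (b). ∎

*Proof of Corollary 3.2.* The upper bound follows from $I\ge S$ and exponential tightness.

For the lower bound, let $G$ be open and let $\zeta\in G$ satisfy $S^\circ(\zeta)<\infty$. Let $\psi(s,x',y')$ be the distance to the graph of $(\bar X,\bar Y)$, truncated at $1$. The associated integral functional is continuous on $\mathcal E$ and vanishes only at $\zeta$. Choose a compact set $\mathcal K$ with $\mathbb P(Z_n\notin\mathcal K)\le e^{-(S^\circ(\zeta)+1)/\delta}$ for large $n$. The functional is at least some $c>0$ on $\mathcal K\setminus G$. Lemma A.7 with $\ell=M\psi$ and $\Phi=0$ gives

$$
e^{-(S^\circ(\zeta)+o(1))/\delta}\le\mathbb P(Z_n\in G)+e^{-Mc/\delta}+e^{-(S^\circ(\zeta)+1)/\delta}.
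$$

Taking $M$ large, we obtain $\liminf\delta\log\mathbb P(Z_n\in G)\ge-\inf_GS^\circ=-\inf_GS$. In particular $S=I$, which is lower semicontinuous. Its level sets are compact by exponential tightness. ∎

*Proof of Corollary 3.3.* Suppose there is one equilibrium for each $x$. It is then the only class, so it is strictly $\lambda$-stable and M($\lambda$) holds for all $\lambda$. Moreover $R^\lambda=0$, and $\Lambda=0$ by Lemma A.1(b). Theorem 3.1(b) gives the same limit in every regime. Since every sequence has a subsequence in some regime, the unrestricted limit exists.

Conversely, suppose that $g(x,\cdot)$ has several equilibria for some $x$. By M(0), every orbit converges to one of them. They cannot all be sinks, since their basins would disconnect $\mathbb R^{n_f}$. Start at one that is not a sink. Let $\Phi=0$, and let $\ell(x',y')$ be the distance, truncated at $1$, from $(x',y')$ to the closed set of equilibria that are not sinks.

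Following the initial branch with $u=0$ shows that $\bar V_{0,0}=0$. In the regime $(0,\infty)$, paths of action at most $1$ remain in a compact set of sinks, on which $\ell$ is bounded below by a positive constant. Hence $\bar V_{0,\infty}>0$. By Theorem 3.1(b), the unrestricted limit does not exist. ∎
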